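# How many linear pieces can the value of a dynamic investment problem have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor faces two states of nature and may buy signals from $m$ consultants, at a cost $c$ per signal, before she invests. Cornfeld, Lehrer, and Solan showed that if all log-likelihood ratios are integer multiples of some $Q>0$, then the value is piecewise linear in the prior. We show that the number of pieces can grow like a power of $1/c$ while the consultants stay fixed. For every $Q$ and every $m\ge3$ we construct $m$ such consultants, with ten signals, for which the optimal consultant changes with the prior $\Omega(c^{-\ln(m-1)/Q})$ times as $c\to0$. The exponent is optimal up to an additive $(\ln 4)/Q$. Two consultants already produce a positive exponent.

## 1 Introduction

A decision maker who buys information sequentially would like her optimal strategy to fit in a short table: a few ranges of beliefs, and for each range, the source to approach. In this paper we ask how long this table may have to be.

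We work in the model of Cornfeld, Lehrer, and Solan (2024), henceforth CLS. There are two states, two investments, and $m$ consultants, each of whom sells conditionally independent signals at a price $c$. The consultants have a *rational ratio* if all their log-likelihood ratios are integer multiples of one number $Q$. Theorem 2 of CLS states that the value is then piecewise linear in the prior.

Their proof enumerates strategies. At most about $N=2\ln(1/c)/Q$ beliefs can be visited before the investor stops, which leaves about $m^N=c^{-2\ln m/Q}$ ways to assign consultants to beliefs. One may hope that the true number of pieces is only polynomial in $N$. After all, the belief is one-dimensional, the value is convex, and the same consultants are available at every belief.

We show that no such improvement is possible. For every $Q$ and every $m\ge 3$ there are $m$ consultants, who do not depend on $c$, for which the number of pieces is $\Omega(c^{-\ln(m-1)/Q})$. The same bound holds for the number of times that the uniquely optimal consultant changes with the prior. For instance, three consultants whose likelihood ratios are powers of $2$ can require a table with $\Omega(1/c)$ rows. For two consultants we obtain the exponent $(\ln 2)/(13Q)$. The comparative statics in the cost are irregular as well: at every fixed interior prior, the number of times the optimal consultant changes as the cost falls to $c$ is at least a power of $1/c$.

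Two upper bounds complement the construction. First, no set of $m\ge2$ consultants with a rational ratio has an exponent above $(\ln(m-1)+\ln4)/Q$. For large $m$, the worst exponent is thus asymptotically half of the one obtained by enumeration. Second, the number of pieces is $O(\ln(1/c))$ if, in each state, a single consultant has the largest Kullback–Leibler divergence, and this consultant can move the log-odds by $Q$ and by $-Q$. All our results concern exact optimality.

**Related literature.** Sequential testing was developed by Wald (1945), and its asymptotic theory with a choice of experiments by Chernoff (1959). Bradt and Karlin (1956) observed that exactly optimal designs for two hypotheses tend to be complicated. CLS note that an optimal strategy may need all the consultants. Li et al. (2026) prove this in a model with prescribed stopping thresholds, and show that two sources suffice asymptotically. These results count consultants. We know of no earlier lower bound on the number of pieces, for fixed consultants with a rational ratio, that grows faster than every power of $\ln(1/c)$.

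Parametric linear programs can have exponentially many breakpoints (Murty, 1980; Amenta and Ziegler, 1999), and Markov decision problems with two objectives can have superpolynomially many (Etessami et al., 2008). Those constructions design a new instance for each size. Here only $c$ varies, and all transitions must obey Bayes' rule.

The work closest in method concerns solvency games (Berger et al., 2008), where a gambler controls a random walk. Guilmant et al. (2026) show that the unique optimal strategy there can be aperiodic, even when the steps in one direction have length one. Piribauer and Baier (2023) encode linear recurrences in optimal values by scaling down their coefficients. We use both unit steps and rescaling. We also borrow the idea of multiplying linear pieces by iterating a zigzag map, which is familiar from neural networks (Montúfar et al., 2014; Telgarsky, 2016). Our first upper bound adapts the halving argument behind the Upper Bound Theorem for polytopes (McMullen, 1970; Seidel, 1995), and we claim no novelty for that argument.

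**The structure of the paper.** Sections 2.1 and 2.2 describe the model and its basic properties. Section 2.3 states the lower bound and reduces it to a property of a scalar recursion. Sections 2.4 and 2.5 construct the consultants. Sections 2.6 and 2.7 contain the upper bounds.

## 2 The Model and the Main Results

### 2.1 The Model

The state is $r$ with probability $p$, and $\ell$ otherwise. Investment $R$ pays $u_R\in(0,1]$ in state $r$, investment $L$ pays $u_L\in(0,1]$ in state $\ell$, and a wrong investment pays $0$. These payoffs are fixed throughout. At each stage the investor either invests, which ends the problem, or pays $c\in(0,1)$ to a consultant $j\in J=\{1,\dots,m\}$. In state $\omega$ he draws a fresh signal from a distribution $S_j(\cdot\mid\omega)$ on a finite set. There is no discounting. The value is denoted $V_J(p,c)$. An uninformative consultant is never used, so we assume that there are none.

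Fix $Q>0$ and put $\lambda=e^Q$. The set $J$ has a *rational ratio with step $Q$* if the likelihood ratio $S_j(s\mid r)/S_j(s\mid\ell)$ of every possible signal is an integer power of $\lambda$. We consider only such sets.

Let $\pi_j^{(i)}$ be the probability, in state $\ell$, that the signal of consultant $j$ has likelihood ratio $\lambda^i$. We identify $j$ with the Laurent polynomial $\pi_j(X)=\sum_i\pi_j^{(i)}X^i$. It has nonnegative coefficients and satisfies
$$\pi_j(1)=\pi_j(\lambda)=1.$$
Conversely, any such polynomial defines a consultant, who sends the signal $i$ with probability $\pi_j^{(i)}$ in state $\ell$ and $\lambda^i\pi_j^{(i)}$ in state $r$. For any polynomial, the superscript $(i)$ denotes the coefficient of $X^i$.

### 2.2 Basic properties of the value

We pass to the odds $z=p/(1-p)$, and write
$$F(z)=(1+z)V_J\Big(\frac z{1+z},c\Big),\qquad f(z)=c(1+z),\qquad (EF)(z)=F(\lambda z).$$
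The linear pieces of $F$ correspond to those of $V_J(\cdot,c)$. By Lemma 1 of CLS, $F$ is convex in $z$, nonincreasing in $c$, continuous in $(z,c)$, and satisfies Bellman's equation
$$F=\max\Big\{u_Rz,\ u_L,\ \max_{j\in J}\pi_j(E)F-f\Big\}.$$
The *loss* from consulting $j$ is
$$s_j=f+(1-\pi_j(E))F\ \ge 0 .$$

Let $z_L=\max\{z:F(z)=u_L\}$ and $z_R=\min\{z:F(z)=u_Rz\}$. By convexity, $F=u_L$ on $(0,z_L]$ and $F=u_Rz$ on $[z_R,\infty)$. If $z_L<z_R$, then $\min_js_j=0$ on $[z_L,z_R]$. Put
$$N=\lceil\log_\lambda(z_R/z_L)\rceil,\qquad H(z)=\lambda F(z/\lambda)-F(z).$$

**Definition 1.** Consultant $j$ is *forced* at $(z,c)$ if $z\in(z_L,z_R)$ and $j$ is the only consultant with $s_j(z)=0$. In this case every optimal strategy begins by consulting him. We denote by $\mathrm{Sw}(J,c)$ the largest $n$ for which there are odds $z_0<\dots<z_n$ with a forced consultant at each, and different ones at consecutive odds (zero if no consultant is ever forced). We denote by $K(J,c)$ the number of linear pieces of $V_J(\cdot,c)$.

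The next lemma is routine, and is proved in Appendix A.1.

**Lemma 1.**

(i) *$K(J,c)>\mathrm{Sw}(J,c)$.*

(ii) *$(z_L,z_R)\subseteq(c,1/c)$. In particular, $N\le 2\ln(1/c)/Q+1$.*

(iii) *Suppose that $\pi_j^{(-1)},\pi_j^{(1)}>0$ for some $j$. Then there are constants $C,\kappa>0$ such that $0\le H(z)-H(\lambda z)\le Cc(1+z)$ for all $z$ and $c$, and such that $z_R\ge\kappa/c$ and $z_L\le c/\kappa$ for all sufficiently small $c$.*

### 2.3 The lower bound

Set
$$\alpha_2=\frac{\ln 2}{13Q},\qquad \alpha_m=\frac{\ln(m-1)}Q\quad(m\ge3).$$

**Theorem 1.** *For every $Q>0$ and every $m\ge2$ there is a set $J$ of $m$ consultants, having a rational ratio with step $Q$, with the following properties.*

(i) *There is $\kappa>0$ such that for all sufficiently small $c$,*
$$K(J,c)>\mathrm{Sw}(J,c)\ge\kappa\, c^{-\alpha_m}.$$

(ii) *For every prior $p\in(0,1)$ there is $\kappa>0$ such that for all sufficiently small $c$, the consultant forced at $p$ changes at least $\kappa\, c^{-\alpha_m/2}$ times as the cost ranges over $[c,1)$.*

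*When $m\ge3$, ten signals suffice.*

The idea is to choose consultants for which Bellman's equation can be solved step by step, moving down from $z_R$. The distance from $z_R$ then plays the role of time in a dynamical system, which we design so that it repeatedly folds an interval.

Given positive numbers $\rho_1,\dots,\rho_e$, define
$$\pi_0(X)=1+\sum_{i=1}^e\rho_i\Big(X^i-1+(\lambda+\dots+\lambda^i)(X^{-1}-1)\Big).\tag{1}$$
Then $\pi_0(1)=\pi_0(\lambda)=1$. The only negative power in $\pi_0$ is $X^{-1}$, and its coefficient is positive.

**Definition 2.** Real polynomials $P_1,\dots,P_m$ are *realizable* if $P_j(1)=P_j(\lambda)=1$ and $P_j(0)>0$ for all $j$, and there is $\pi_0$ of the form (1) such that each
$$\pi_j=1+(\pi_0-1)P_j\tag{2}$$
has nonnegative coefficients, with $\pi_j^{(-1)},\pi_j^{(1)}>0$.

Let $J$ consist of the consultants (2), and put $y=f+(1-\pi_0(E))F$. Since $f$ is affine, $P_j(E)f=f$, and therefore $s_j=P_j(E)y$. For $\zeta\ge z_R$ and $t\in\mathbb Z$ define
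$$y_t=y(\zeta\lambda^{-t})/f(\zeta).\tag{3}$$
With the notation $(Py)_t=\sum_iP^{(i)}y_{t-i}$, we obtain
$$(P_jy)_t=s_j(\zeta\lambda^{-t})/f(\zeta).\tag{4}$$

As $F$ is linear on $[z_R,\infty)$ and $\pi_0$ has no power below $X^{-1}$, we have $y=f$ on $[\lambda z_R,\infty)$. This has three consequences:

- For $t<0$ we have $y_t=(1+\zeta\lambda^{-t})/(1+\zeta)$, so that $|\lambda^ty_t-1|\le1/\zeta$.
- If $\zeta\ge\lambda z_R$, then $y_0=1$.
- We have $(P_jy)_0=1-P_j(0)(1-y_0)$. So if $s_j(\zeta)=0$, then $y_0=1-1/P_j(0)$.

The next definition collects these properties.

**Definition 3.** A *sweep* of length $T$ and accuracy $\eta$ is a sequence $(y_t)_{t\le T}$ of continuous functions on a compact interval, such that:

(a) $|\lambda^ty_t-1|\le\eta$ for $t<0$;

(b) $y_0=1$ at one endpoint, and $y_0=1-1/P_j(0)$ for some $j$ at the other;

(c) $\min_j(P_jy)_t=0$ for $1\le t\le T$.

A *switch at time $t$* is a compact subinterval such that the minimum in (c) has a unique minimizer at each of its endpoints, and these two minimizers differ.

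Because $P_j(0)>0$, condition (c) determines $y_t$ uniquely from the earlier terms.

**Lemma 2.** *Let $(k,d,t_0)=(m-1,2,6)$ if $m\ge3$, and $(k,d,t_0)=(2,26,11)$ if $m=2$. There are realizable $P_1,\dots,P_m$ and $\eta>0$ such that for every $n\ge0$, every sweep of accuracy $\eta$ and length at least $t_0+dn$ has $k^n$ disjoint switches at time $t_0+dn$. If $m\ge 3$, the consultants (2) can be chosen to use only the signals $-1,0,\dots,8$.*

We prove the lemma in Sections 2.4 and 2.5, and first derive the theorem from it.

*Proof of Theorem 1.* Take the consultants of Lemma 2, and note that $\alpha_m=2\ln k/(dQ)$.

(i) Let $c$ be small, and let $\zeta$ range over $[z_R,\lambda z_R]$. For $1\le t\le N-1$ the point $\zeta\lambda^{-t}$ lies in $(z_L,z_R]$, and it is below $z_R$ when $t\ge2$. By Lemma 1(iii), $1/\zeta\le\eta$ and $N\ge2\ln(1/c)/Q-O(1)$. Hence (3) is a sweep of length $N-1$ and accuracy $\eta$. Take the largest $n$ with $t_0+dn\le N-1$. By (4), Lemma 2 gives $k^n$ disjoint intervals of odds, each with different forced consultants at its two endpoints. Thus $\mathrm{Sw}(J,c)\ge k^n=\Omega(c^{-\alpha_m})$, and Lemma 1(i) completes the proof.

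(ii) Let $z$ be the prior odds. For large $x$, let $c(x)$ be the smallest cost at which $F(x)=u_Rx$. By Lemma 1 and the continuity and monotonicity of $F$ in the cost, $c(x)$ exists, is nonincreasing in $x$, and satisfies $\kappa/x\le c(x)\le1/x$.

For large $n$ put $T=t_0+dn$ and $\zeta=z\lambda^T$. We claim that (3), as a function of the cost on $[c(\zeta),c(\zeta/\lambda)]$, is a sweep of length $T$ and accuracy $\eta$.

On this interval $\zeta\ge z_R$, which gives (a), and $z_L<z<z_R$ by Lemma 1(iii). At costs below $c(\zeta/\lambda)$, the points $\zeta\lambda^{-t}$ with $1\le t\le T$ lie in $(z_L,z_R)$. This gives (c), which extends to the cost $c(\zeta/\lambda)$ by continuity. The same argument gives $\min_js_j(\zeta)=0$ at the cost $c(\zeta)$, while $\zeta\ge\lambda z_R$ at the cost $c(\zeta/\lambda)$. So (b) holds as well.

By Lemma 2, the consultant forced at $z$ changes at least $k^n$ times over costs that are at least $\kappa/\zeta$. For the largest $n$ with $\kappa/\zeta\ge c$ we have $k^n=\Omega(c^{-\alpha_m/2})$. ∎

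In the two constructions, we say that a continuous function *crosses* $[a,a']$ on a compact interval if it maps that interval onto $[a,a']$, with endpoints going to endpoints. A continuous function that takes both values $a$ and $a'$ crosses $[a,a']$ on some subinterval. Each construction has a small parameter $\delta>0$. The constants in $O(\cdot)$ depend only on $m$ and $\lambda$, and in particular not on the time or on the sweep.

### 2.4 Three or more consultants

In this section we prove Lemma 2 for $m\ge3$. The consultants are split into two groups, which are optimal at odd and at even times, respectively. Each group computes a convex function, and the difference of the two functions is a zigzag.

**The polynomials.** Put $k=m-1$, $b=1+\lambda$, and
$$\Gamma(X)=(X-1)(X-\lambda)=\lambda-bX+X^2 .$$
Let $Z:\mathbb R\to\mathbb R$ be the continuous piecewise linear function with kinks only at $1,\dots,k-1$ and with
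$$Z(i)=(-1)^{k-i}(k+1),\qquad i=0,\dots,k.$$

Write $Z=b\psi-\varphi$, where $\psi$ and $\varphi$ are convex and piecewise linear, $\psi$ has kinks exactly at the convex kinks of $Z$, and $\varphi$ exactly at the concave ones. By adding the same linear function to $b\psi$ and $\varphi$, we make all their slopes positive. Together they have $(k-1)+2=m$ pieces. So there is a partition $J=I\cup I'$ with
$$\varphi(v)=\max_{j\in I}(a_jv+\beta_j),\qquad\psi(v)=\max_{j\in I'}(a_jv+\beta_j),\qquad a_j>0.$$
Let $A=\max_Ia_j$ and $B=\max_{I'}a_j$. Then $bB-A$ is the last slope of $Z$, and is positive. The function $\psi$ has a kink at $k-1$, and none at $0$ or $k$.

Set $b_j=ba_j-\delta\beta_j$ and $\Lambda_j(X)=\delta a_j+\delta^2b_jX$, and define
$$P_j=1+\Gamma\Lambda_j\quad(j\in I),\qquad P_j=1+\Gamma\cdot(X\Lambda_j-\delta)\quad(j\in I').$$
We take $\eta=\delta$.

**Step 1: Realizability.** Clearly $P_j(1)=P_j(\lambda)=1$ and $P_j(0)=1+O(\delta)$. For small $\delta$, each $P_j-1$ is a combination, with positive $O(\delta)$ coefficients, of polynomials from the list
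$$\Gamma,\qquad X\Gamma,\qquad X^2\Gamma,\qquad(a_jX-1)\Gamma\quad(j\in I').$$
The list does not depend on $\delta$. Each polynomial $q$ in it has degree at most $4$ and a positive leading coefficient.

In (1) take $e=4$ and $\rho_i=\varepsilon^i$. For $1\le i\le\deg q$, the coefficient of $X^{4+i}$ in $(\pi_0-1)q$ is
$$\sum_{l=i}^{\deg q}q^{(l)}\varepsilon^{4+i-l}.$$
For small $\varepsilon$ the term $l=\deg q$ dominates. Fix $\varepsilon$ so that all these sums, and $\pi_0^{(0)}$, are positive. Then for small $\delta$ the polynomial $\pi_j=\pi_0+(\pi_0-1)(P_j-1)$ has positive coefficients in degrees $-1,\dots,4$, nonnegative ones in degrees $5,\dots,8$, and no others.

**Step 2: Rescaling.** Given a sweep, put $g=\Gamma y$ and
$$x_n=\delta^{-n}y_{2n-1},\quad w_n=\delta^{-n}y_{2n},\quad C_n=\delta^{1-n}g_{2n},\quad G_n=-\delta^{-n}g_{2n+1},\quad \xi_n=G_n-bC_n .$$
By the definition of $\Gamma$,
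$$C_{n+1}=w_n+\delta(\lambda w_{n+1}-bx_{n+1}),\qquad G_n=bw_n-x_n-\delta\lambda x_{n+1}.\tag{5}$$
Substitution gives the following values of $\delta^{-(n+1)}(P_jy)_t$.

| | $j\in I$ | $j\in I'$ |
|---|---|---|
| $t=2n+1$ | $x_{n+1}-a_j\xi_n-\delta\beta_jC_n$ | $x_{n+1}+\delta^{-1}a_jC_n+G_n-b_jG_{n-1}$ |
| $t=2n+2$ | $w_{n+1}+a_jC_{n+1}-\delta b_jG_n$ | $w_{n+1}-C_{n+1}-a_j\xi_n-\delta\beta_jC_n$ |

Condition (c) says that the minimum of each row is zero. The quantity that will be folded is
$$v_n=\frac{b(w_n-C_n)-x_n}{\delta C_n},$$
which is defined when $C_n>0$. By (5), $\xi_n=\delta(C_nv_n-\lambda x_{n+1})$.

**Step 3: One period.** Fix $M\ge\max\{2+2B,\,3b,\,k\}$ such that $Z(M)\ge(2+2B)(k+1)$. Call a point of the sweep *regular at $n$* if
$$C_n>0,\qquad C_n/2\le w_n\le MC_n,\qquad|G_{n-1}|\le MC_n,\qquad|v_n|\le M.$$
We claim that at such a point, if the sweep has length at least $2n+2$, then $C_{n+1}>0$ and
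$$v_{n+1}=\frac{C_n}{w_n}Z(v_n)+O(\delta),\qquad\frac{w_{n+1}}{C_{n+1}}=1+O(\delta),\qquad|G_n|\le3bC_{n+1}.\tag{6}$$
Moreover, the minimizers at time $2n+2$ are the $j\in I'$ that attain $\psi(v')$, for some $v'=v_n+O(\delta)$.

By homogeneity we may assume that $C_n=1$. The equation $x=\delta\varphi(v_n-\lambda x)$ has a unique solution, and this solution is $O(\delta)$. Put $v'=v_n-\lambda x$, and substitute $x$ for $x_{n+1}$ in the first row. Then $\xi_n=\delta v'$ and $G_n=b+O(\delta)$. The minimum over $I$ is zero, and the entries for $I'$ are positive because of the term $\delta^{-1}a_j$. Since (c) has a unique solution,
$$x_{n+1}=\delta\varphi(v').$$

Next solve the linear equation
$$w_{n+1}=C_{n+1}+\delta\psi(v')$$
together with the first equation in (5). Both unknowns equal $w_n+O(\delta)$. With these values the minimum over $I'$ in the second row is zero, and the entries for $I$ are positive since $w_n\ge1/2$. So these are the true values. Finally,
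$$v_{n+1}=\frac{b\psi(v')-\varphi(v')}{C_{n+1}}=\frac{Z(v')}{C_{n+1}},$$
and the claim follows.

**Step 4: The first two periods.** By (b), $y_0$ crosses $[\lambda/b,1]$ on a subinterval, to which we restrict attention. Write $\theta=y_0$ and $G=b\theta-\lambda$, so that $\theta>1/2$ and $G\in[0,1]$. By (a),
$$x_0=\lambda+O(\delta),\qquad w_0=\theta,\qquad\delta^{-1}C_0=-\lambda(1-\theta)+O(\delta),\qquad G_{-1}=O(\delta).$$

Consider the table for $n=0$. After substituting (5), every entry of the first row is $(1+O(\delta))x_1+O(1)$, so $x_1$ is bounded. The second row shows in the same way that $w_1$ is bounded. Hence $G_0$ and $\xi_0$ equal $G+O(\delta)$, and $C_1=\theta+O(\delta)$. The two rows now give
$$x_1=\max\{AG,\ B\lambda(1-\theta)-G\}+O(\delta),\qquad w_1=\theta+BG+O(\delta).$$
In particular, $1/2\le w_1/C_1\le2+2B$ and $|G_0|\le3C_1$. Furthermore,
$$\delta C_1v_1=bBG-x_1+O(\delta)=\begin{cases}-B\lambda/b+O(\delta)&\text{if }\theta=\lambda/b,\\ bB-A+O(\delta)&\text{if }\theta=1.\end{cases}$$

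So, for small $\delta$, $v_1$ crosses $[k-1,M]$ on a subinterval, all of whose points are regular at $1$. By (6) and the choice of $M$, we have $v_2<0$ where $v_1=k-1$, and $v_2>k$ where $v_1=M$.

**Step 5: Counting.** For $n\ge2$, an *$n$-interval* is an interval on which $v_n$ crosses $[0,k]$, all points are regular at $n$, and $|C_n/w_n-1|\le1/(2k+2)$. By Step 4 and (6), a $2$-interval exists.

Suppose that the sweep has length at least $2n+2$. In an $n$-interval choose, in order, points at which $v_n=0,1,\dots,k$. By (6), the values of $v_{n+1}$ at these points alternate in sign, and their absolute values are at least $k+\frac12-O(\delta)>k$. So $v_{n+1}$ crosses $[0,k]$ strictly between any two consecutive points. By (6), these $k$ disjoint subintervals are $(n+1)$-intervals.

By induction there are $k^{n-2}$ disjoint $n$-intervals. At the endpoints of each, $v'$ is within $O(\delta)$ of $0$ and of $k$. Thus the first piece of $\psi$ gives the unique minimizer at one endpoint, and the last piece at the other. Each $n$-interval is therefore a switch at time $2n+2$. Replacing $n$ by $n+2$ proves Lemma 2 for $m\ge3$. ∎

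### 2.5 Two consultants

With two consultants, each time step provides a single operation $\max\{0,\cdot\}$. We use a period of $26$ steps to compute the tent map $v\mapsto4-4|v-2|$. In each period, positions $0$ and $2$ hold the unit of measurement, position $1$ holds $v$, and positions $7$ and $12$ hold the negative and positive parts of $v-2$. All other positions are driven to zero.

**The polynomials.** Let
$$D=\{3,4,8,9,13,14,16,17,18,19,22,23,29\},$$
$$h(X)=X^2-X^6+X^{11}-4X^{15}-4X^{20}+X^{24}+\delta\,(2X^7-2X^{12}+4X^{25})-20\sum_{i\in D}X^i .$$
Note that
$$h^{(i)}=0\quad\text{for } i\in\{0,1,5,10,21,26,27,28\}.\tag{7}$$
Put $\varepsilon=\delta^3$, and let $q$ be the affine polynomial that agrees with $h(\varepsilon X)$ at $X=1$ and $X=\lambda$. Its coefficients are $O(\varepsilon^2)$. Define
$$P_1=1,\qquad P_2(X)=1-h(\varepsilon X)+q(X),$$
and take $\eta=1/2$. Then $P_2(1)=P_2(\lambda)=1$ and $P_2(0)=1+O(\varepsilon^2)$. The coefficients of $P_2(X/\varepsilon)$ are within $O(\varepsilon)$ of those of $1-h$.

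**Step 1: Realizability.** Let $h_0$ be the polynomial $h$ with $\delta=0$. For $X\ge0$ we have $X^2<1+X^3$ and $X^{11},X^{24}\le X^3+X^{29}$. Hence $1-h_0>0$ on $[0,\infty)$.

By a theorem of Pólya (1928), if a real polynomial is positive on $[0,\infty)$, then its product with a sufficiently high power of $1+X$ has positive coefficients in all degrees up to its own. Let $(1+X)^{e-1}$ be such a power for $1-h_0$, and define $\pi_0$ by (1) with
$$\sum_i\rho_iX^i=\varepsilon X(1+\varepsilon X)^{e-1}.$$
As $\delta\to0$, coefficient by coefficient,
$$\pi_1(X/\varepsilon)\to1+X(1+X)^{e-1},\qquad\pi_2(X/\varepsilon)\to1+X(1+X)^{e-1}(1-h_0(X)).$$
The limits have the same degrees as $\pi_1$ and $\pi_2$. So for small $\delta$ the coefficients of $\pi_j$ in degrees $0,\dots,\deg\pi_j$ are positive. The remaining coefficient is $\pi_j^{(-1)}=\pi_0^{(-1)}P_j(0)>0$.

**Step 2: One period.** Given a sweep, put $Y_\tau=\varepsilon^{-\tau}y_{\tau-1}/y_{-1}$. Condition (c) becomes
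$$Y_\tau=\max\Big\{0,\ \sum_{i=1}^{29}\big(h^{(i)}+O(\varepsilon)\big)Y_{\tau-i}\Big\},\qquad2\le\tau\le T+1.\tag{8}$$
The unique minimizer at time $\tau-1$ is consultant 1 if the sum is negative, and consultant 2 if it is positive.

Call a point *regular at $n$* if $Y_{26n}>0$ and the numbers $\bar Y_\tau=Y_{26n+\tau}/Y_{26n}$ satisfy $v_n:=\bar Y_1/\delta\in[1,3]$ and, for $-27\le\tau\le-1$,
$$0\le\bar Y_\tau\le\begin{cases}2&\text{if }\tau\in\{-26,-24\},\\4\delta&\text{if }\tau\in\{-27,-25,-19,-14\},\\\delta^2&\text{otherwise.}\end{cases}\tag{9}$$
At such a point we compute $\bar Y_2,\dots,\bar Y_{27}$ in increasing order, as far as the sweep extends, using (7) and (8). At each step all earlier entries in the sum lie in $[0,2]$. We refer to the index $i$ in (8) as the *lag*.

- **$\tau=2$.** The entries that need not be $O(\delta)$ are at lags $2,26,28$. So $\bar Y_2=1+O(\delta)$.
- **$3\le\tau\le25$, $\tau\ne7,12$.** Either $\tau\in D$ or $\tau-2\in D$. Thus $\bar Y_0$ or $\bar Y_2$ contributes at most $-19$ to the sum, while the positive terms total less than $7$. So $\bar Y_\tau=0$.
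- **$\tau=7$.** The entries that need not be $O(\delta^2)$ are at lags $5,6,7,21,26$. The sum is $\delta(2-v_n)+O(\delta^2)$.
- **$\tau=12$.** These entries are at lags $5,10,11,12,26$. The sum is $\delta(v_n-2)+O(\delta^2)$.
- **$\tau=26$.** The entries that need not be $O(\delta)$ are at lags $24,26$. So $\bar Y_{26}=1+O(\delta)$.
- **$\tau=27$.** The entries that need not be $O(\delta^2)$ are at lags $1,15,20,25,26,27$. The sum is $4\delta-4\delta|v_n-2|+O(\delta^2)$.

It follows that (9) holds at $n+1$, and that
$$v_{n+1}=4-4|v_n-2|+O(\delta).\tag{10}$$

**Step 3: Counting.** An *$n$-interval* is now an interval of points regular at $n$ on which $v_n$ crosses $[1,3]$.

We have $Y_0=1$, and by (a), $Y_\tau$ is positive and $O(\delta^3)$ for $-27\le\tau\le-1$. By (b), $Y_1=O(\delta^3)$ at one endpoint of the sweep, and $Y_1\ge1/(2\lambda\varepsilon)$ at the other. Hence a $0$-interval exists.

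By (10), $v_{n+1}$ is close to $0,4,0$ where $v_n=1,2,3$, respectively. So every $n$-interval contains two disjoint $(n+1)$-intervals, and there are $2^n$ disjoint $n$-intervals. By the case $\tau=12$, each of them is a switch at time $26n+11$. This proves Lemma 2 for $m=2$. ∎

### 2.6 How large can the exponent be?

The next result shows that the exponent in Theorem 1 has the correct leading term in $m$.

**Theorem 2.** *Let $J$ be a set of $m\ge2$ consultants having a rational ratio with step $Q$. For every $c\in(0,1)$,*
$$K(J,c)\le2N+3+4mN^2\big(4(m-1)\big)^{N/2}.$$

*Proof.* All kinks of $F$ lie in $[z_L,z_R]$. At most $2(N+1)$ points of this interval differ from $z_L$ or $z_R$ by a factor that is a power of $\lambda$. Every other point has the form $\zeta\lambda^t$, where $\zeta$ lies in one of at most two open intervals $U\subseteq(z_L,\lambda z_L)$, on each of which the number $n\le N$ of integers $t\ge0$ with $\zeta\lambda^t<z_R$ is constant.

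Fix $U$, and let $x(\zeta)=(F(\zeta\lambda^t))_{0\le t<n}$. Each breakpoint of $x$ accounts for at most $N$ kinks of $F$. It therefore suffices to show that $x$ has at most $2nm\,(4(m-1))^{n/2}$ breakpoints.

For $t<0$ and for $t\ge n$, the function $F(\zeta\lambda^t)$ is affine on $U$. So for $0\le t<n$ we can write $s_j(\zeta\lambda^t)=s_{t,j}(x(\zeta),\zeta)$, where $s_{t,j}$ is an affine function on $\mathbb R^{n+1}$.

A *rule* is an element $\sigma\in J^n$. The $n$ equations $s_{t,\sigma_t}(x,\zeta)=0$ have a unique solution $x^\sigma(\zeta)$, which is affine in $\zeta$. Indeed, their matrix is the identity minus a substochastic matrix, and the latter is transient because every consultant lowers the odds with positive probability. At each $\zeta\in U$ the continuous function $x$ agrees with some $x^\sigma$, so it is piecewise affine.

At a breakpoint $\zeta_i$, let $\sigma^i$ be a rule that gives $x$ just to the left of $\zeta_i$. A rule that gives $x$ just to the right has an equation $s_{t_i,j_i}=0$ that does not hold identically along the line $x^{\sigma^i}$. The function $s_{t_i,j_i}$ and the $n$ functions $s_{t,\sigma^i_t}$ thus have independent gradients, and they all vanish at $(x(\zeta_i),\zeta_i)$. Hence there are coefficients such that, identically on $\mathbb R^{n+1}$,
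$$\zeta-\zeta_i=\gamma\, s_{t_i,j_i}+\sum_t\gamma_t\,s_{t,\sigma^i_t}.\tag{11}$$
One of the sets $\{t:\gamma_t>0\}$ and $\{t:\gamma_t<0\}$ has at most $n/2$ elements. Choose such a set and call it $T_i$. Divide the breakpoints into $2nm$ classes, according to $(t_i,j_i)$ and the chosen sign.

Consider a class with a positive sign; the other case is symmetric. Let $\chi_i$ be the indicator of the set of rules that agree with $\sigma^i$ on $T_i$. If $i,i'$ are in the class and $\chi_i(\sigma^{i'})=1$, then evaluating (11) at $(x(\zeta_{i'}),\zeta_{i'})$ gives $\zeta_{i'}\le\zeta_i$, because losses are nonnegative. So the matrix $(\chi_i(\sigma^{i'}))$ is triangular with ones on the diagonal, and the functions $\chi_i$ of the class are linearly independent.

Since $\mathbf 1_{\sigma_t=m}=1-\sum_{j<m}\mathbf 1_{\sigma_t=j}$, each $\chi_i$ is a linear combination of indicators that fix at most $n/2$ coordinates to values smaller than $m$. The size of the class is therefore at most
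$$\sum_{l\le n/2}\binom nl(m-1)^l\le2^n(m-1)^{n/2}.\qquad∎$$

Combining Theorems 1 and 2 with Lemma 1(ii), we obtain the following.

**Corollary 3.** *Let $\alpha^*(m,Q)$ be the supremum of $\limsup_{c\to0}\ln K(J,c)/\ln(1/c)$ over all sets $J$ of $m$ consultants having a rational ratio with step $Q$. For every $m\ge2$ we have $\alpha^*(m,Q)>0$ and*
$$\ln(m-1)\ \le\ Q\,\alpha^*(m,Q)\ \le\ \ln(m-1)+\ln4.$$

We do not determine the exact value of $\alpha^*(m,Q)$.

### 2.7 Consultants without ties

The *information* of consultant $j$ in state $\omega$ is the Kullback–Leibler divergence of $S_j(\cdot\mid\omega)$ from his signal distribution in the other state. It equals $Q\lambda\pi_j'(\lambda)$ in state $r$, and $-Q\pi_j'(1)$ in state $\ell$. By (2), all the consultants in Theorem 1 have the same information in each state. Such a tie also occurs in Example 4 of CLS, where both consultants have information $0.6\ln4$. The next result explains why ties appear in our construction.

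**Theorem 4.** *Let $J$ have a rational ratio with step $Q$. Suppose that in each state $\omega$ some consultant $j_\omega$ has strictly more information than every other consultant, and that $\pi_{j_\omega}^{(-1)},\pi_{j_\omega}^{(1)}>0$. Then $K(J,c)=O(\ln(1/c))$ as $c\to0$, with a constant that depends on $J$.*

*Proof.* We claim that there is $C$, independent of $c$, such that $s_j(z)>0$ whenever $j\ne j_r$ and $C\le z\le z_R/C$. By symmetry, the analogous claim holds for $j_\ell$ on $[Cz_L,1/C]$.

Given the claims, on each interval $U$ in the proof of Theorem 2, the rules that occur agree in all but a bounded number of coordinates. So boundedly many rules occur, $x$ has boundedly many breakpoints, and $K(J,c)=O(N)$.

Suppose that the claim fails. Then there are $j'\ne j_r$ and a sequence of costs $c_n$ and odds $z_n$ along which $s_{j'}(z_n)=0$, $z_n\to\infty$, and $z_R/z_n\to\infty$. Let $z_n^*\in[1,\lambda)$ be such that $z_n/z_n^*$ is a power of $\lambda$. With $F$ and $H$ evaluated at the cost $c_n$, put
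$$g_n(t)=\frac{F(z)-H(z_n^*)/(\lambda-1)}{c_nz},\qquad\text{where } z=z_n\lambda^t.$$
Then $g_n(t-1)-g_n(t)=(H(z)-H(z_n^*))/(c_nz)$. Summing the estimate in Lemma 1(iii) along a geometric progression shows that this is uniformly bounded for $z\ge z_n^*$. Along a subsequence, $g_n-g_n(0)$ therefore converges pointwise to a function $g:\mathbb Z\to\mathbb R$ with bounded increments.

Let $\mu_j(i)=\lambda^i\pi_j^{(i)}$, and let $\nu_j>0$ be the mean of this distribution. By assumption, $\nu:=\nu_{j_r}$ exceeds all the other means. For $z=z_n\lambda^t$ we have
$$\frac{s_j(z)}{c_nz}=1+\frac1z+g_n(t)-\sum_i\mu_j(i)g_n(t+i).$$
Since $z_L\le u_L/u_R$, for each fixed $t$ this $z$ eventually lies in $(z_L,z_R)$. Hence $\tilde g(t)=g(t)-t/\nu$ satisfies
$$\tilde g(t)=\max_j\Big\{\sum_i\mu_j(i)\tilde g(t+i)-\Big(1-\frac{\nu_j}\nu\Big)\Big\},\tag{12}$$
and $j'$ attains the maximum at $t=0$. As $\nu_{j'}<\nu$, we reach a contradiction once we show that $\tilde g$ is constant.

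Let $w$ bound the length of all steps, and put $W_a=\{a,\dots,a+w-1\}$. Consider a walk that starts at $t<a$ and draws each step from one of the $\mu_j$. Its drift is at least $\min_j\nu_j>0$, so it enters $W_a$ in finite expected time. The process $\tilde g$ along the walk is a submartingale if the walk uses the maximizers in (12), and a supermartingale if it uses $j_r$. Optional stopping gives
$$\min_{W_a}\tilde g\le\tilde g(t)\le\max_{W_a}\tilde g,\qquad t<a.$$
Since the increments of $\tilde g$ are bounded, it follows that $\tilde g$ is bounded, and that its minimum and maximum over $W_a$ tend to $\inf\tilde g$ and $\sup\tilde g$ as $a\to\infty$.

Normalize $\inf\tilde g=0$. By (12), $\tilde g(t)\ge\mu_{j_r}(\pm1)\,\tilde g(t\pm1)$. Hence $\max_{W_a}\tilde g$ is at most a constant multiple of $\min_{W_a}\tilde g$, which tends to $0$. Thus $\sup\tilde g=0$, and $\tilde g$ is constant. ∎

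## A Proofs

### A.1 Proof of Lemma 1

(i) Suppose that $F$ is affine on $[z,z']\subset(z_L,z_R)$. Since $\pi_j(E)F$ is convex, each $s_j$ is concave and nonnegative on this interval. A loss that vanishes at the midpoint therefore vanishes at both endpoints. So $F$ has a kink strictly between any two odds at which different consultants are forced.

(ii) We have $F(z)\le u_Rz+u_L$, which corresponds to the payoff under full information. Hence
$$\pi_j(E)F(z)-f(z)\le u_Rz+u_L-c(1+z).$$
The right-hand side is smaller than $u_Rz$ if $z\ge1/c$, and smaller than $u_L$ if $z\le c$. In both cases consulting is not optimal.

(iii) Fix $z$, and let $\tilde F\ge0$ be $F$ minus a supporting line at $z$. Then
$$H(z)-H(\lambda z)=\lambda\tilde F(z/\lambda)+\tilde F(\lambda z),$$
while $s_j(z)\ge0$ implies that
$$\pi_j^{(-1)}\tilde F(z/\lambda)+\pi_j^{(1)}\tilde F(\lambda z)\le c(1+z).$$
This proves the first assertion.

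Put $\Delta_i=H(\lambda^i)-H(\lambda^{i+1})$. It vanishes unless $z_L/\lambda<\lambda^i<\lambda z_R$, which leaves at most $N+2$ indices. Using $F=u_L$ near $0$ and $F=u_Rz$ near infinity, the following two sums telescope:
$$\sum_i\Delta_i=(\lambda-1)u_L,\qquad\sum_i\lambda^{-i}\Delta_i=(\lambda-1)u_R .$$
By the first assertion, they are $O(c(N+2+z_R))$ and $O(c(N+2+1/z_L))$, respectively. By (ii), $c(N+2)\to0$ as $c\to0$. Hence $cz_R$ and $c/z_L$ are bounded away from zero for small $c$. ∎
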